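# Testing a Quorum of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Al-Najjar and Weinstein showed that a finite-horizon test that certifies every panel containing an informed expert can be passed by a panel that knows nothing. We determine how much of this impossibility survives when the test need only certify panels in which at least $k$ of the $m$ experts report the true distribution exactly. Experts submit sealed theories and randomize independently.

Fix $k\ge2$, the finite outcome set and the type I error. Against the best $n$-period test, the probability of certification that an ignorant panel can guarantee on every path is of order $\min\{1,m/n^{k-1}\}$. If the test may not use counterfactual forecasts, it is of order $\min\{1,m^k/n^{k-1}\}$. Counterfactuals, which do not help to test a single expert in a finite horizon, therefore shorten the horizon needed to test a quorum by a factor of order $m$.

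> "In the mouth of two or three witnesses shall every word be established."
>
> 2 Corinthians 13:1

## 1 Introduction

Work on expert testing asks whether data can separate a forecaster who knows the law of a stochastic process from one who only pretends to. Suppose an agency commissions sealed forecasts from a panel of $m$ experts. If several of them know the true law, their reports will coincide and fit the data. Can a panel that knows nothing produce the same appearance?

For a single expert it can. Foster and Vohra (1998) showed this for calibration, and Sandroni (2003) for every finite-horizon test that passes the truth. The nonmanipulable tests of Dekel and Feinberg (2006) and Olszewski and Sandroni (2009b) need an unbounded horizon. They also use counterfactuals, that is, forecasts at histories that did not occur.

Al-Najjar and Weinstein (2008) constructed a finite-horizon test that picks the informed one of two experts when they disagree often enough. Their Theorem 7 marks the limit of this result.[1] A test that certifies a panel whenever *at least one* member is informed can be passed, on every path, by a panel with no informed member. Olszewski and Sandroni (2009a) show, further, that several ignorant experts can all pass while randomizing independently. The closest positive result we know is due to Feinberg and Stewart (2008). In an infinite horizon, a variant of their cross-calibration test resists joint manipulation, at the cost of failing some true experts.

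In this paper we replace "at least one" by "at least $k$," and find the range in which Theorem 7 remains true. For fixed $k\ge2$, holding an ignorant panel to a given small probability of certification takes the following number of periods, up to constant factors.

| Tests | Quorum $k=2$ | Quorum $k\ge 2$ |
|---|---|---|
| Without counterfactuals | $m^2$ | $m^{k/(k-1)}$ |
| With counterfactuals | $m$ | $m^{1/(k-1)}$ |

At much shorter horizons, an ignorant panel can secure almost the certification probability promised to an informed one. Both exponents become infinite at $k=1$, the case of Theorem 7.

The first row reflects a birthday problem. Along a given path, an ignorant expert needs to randomize among about $n$ forecast sequences, and $k$ experts must draw the same one.

The second row requires a different idea. Our test uses the reports of the *dissenting* experts as evidence against the theory on which the quorum agrees. Ignorant experts who hope to coincide must draw from a small pool of theories, so their reports are partly predictable. The test detects this, even when the theories in the pool are designed to anticipate one another.

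Our manipulation strategies build on the neutral measures of Levin (1976), the randomized rounding of Kakade and Foster (2008) and Vovk (2007), and the sampling of sparse strategies by Althöfer (1994) and Lipton and Young (1994). Our test with counterfactuals uses the tournaments of Erdős (1963). Related directed graphs were used by Anbalagan et al. (2015) to force large supports in approximate equilibria.

Section 3 states the results, Sections 4 and 5 construct the tests, and Section 6 proves the matching lower bounds. Section 7 examines the assumptions of exact and sealed reports.

[1] Theorem and section numbers for that paper refer to its August 2007 version.

## 2 Model

There are $n$ periods and a finite set $A$ of outcomes, with $d=\#A\ge2$. A *theory* is a distribution $Q\in\Delta(A^n)$. Its *forecast* after a history $a^{t-1}$ is $Q(\cdot\mid a^{t-1})$, taken to be uniform if the history has probability zero.

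Each of $m$ experts submits a theory before the first period. A *test* is a Borel function
$$\tau:A^n\times\Delta(A^n)^m\to[0,1],$$
giving the probability that the panel is certified. It is *counterfactual-free* if $\tau(a,Q_1,\dots,Q_m)$ depends only on the path $a$ and the experts' forecasts along $a$.

Fix a *quorum* $k\le m$ and an error level $\epsilon\in(0,1)$. A test is *admissible* if, for every $P$ and every profile in which at least $k$ theories equal $P$,
$$\sum_a P(a)\,\tau(a,Q_1,\dots,Q_m)\ge1-\epsilon. \tag{1}$$

An *ignorant panel* draws $Q_1,\dots,Q_m$ independently, from mixed strategies $\varphi_1,\dots,\varphi_m$ that do not depend on the path. The *manipulability* of $\tau$ is
$$v(\tau)=\sup_{\varphi_1,\dots,\varphi_m}\ \min_{a\in A^n}\ \mathbb E\,\tau(a,Q_1,\dots,Q_m).$$
Let $V(n,m)$ be the infimum of $v(\tau)$ over admissible tests. Let $V_0(n,m)$ be the infimum over those that are also counterfactual-free.

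Three features of the model deserve mention:

- Condition (1) places no restriction on $P$ or on the experts outside the quorum.
- Ignorant experts know the test and may plan their mixed strategies together. They lack only a common random draw.
- Manipulability concerns panels with no information, as in Theorem 7. We make no claim about panels with between $1$ and $k-1$ informed members.

**Notational conventions.** The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on $k,d,\epsilon$ unless a subscript indicates otherwise. They may change from line to line.

## 3 The Value of Agreement

**Theorem 1** *Fix $k\ge2$, $A$ and $\epsilon$. For all $n\ge1$ and $m\ge k$,*
$$c\min\Big\{1,\frac m{n^{k-1}}\Big\}\le V(n,m)\le C\min\Big\{1,\frac m{n^{k-1}}\Big\}.$$
*Moreover, $V(n,m)\to1-\epsilon$ as $m/n^{k-1}\to\infty$.*

**Theorem 2** *Under the same assumptions,*
$$c\min\Big\{1,\frac{m^k}{n^{k-1}}\Big\}\le V_0(n,m)\le C\min\Big\{1,\frac{m^k}{n^{k-1}}\Big\}.$$
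*Moreover, $V_0(n,m)\to1-\epsilon$ as $m^k/n^{k-1}\to\infty$.*

The lower bounds hold for randomized tests, while the upper bounds are achieved by deterministic ones. The limit $1-\epsilon$ is the manipulability of the constant test $\tau\equiv1-\epsilon$. In that limit, the tester gains nothing by looking at the reports or the data.

We will repeatedly use the following consequence of independence. If the expected number of experts whose reports lie in a given set is $s$, then the expected number of $k$-element groups whose reports all lie in that set is at most $s^k$.

## 4 A Test without Counterfactuals

Oakes (1985) observed that Nature can defeat a deterministic forecaster by reacting to his forecasts. Our test lets Nature do this, in turn, to every forecast sequence that the panel is likely to produce. The path itself announces the schedule.

**Proof of the upper bound in Theorem 2:** A theory's *surprise* in a period is the outcome it considers least likely, with ties broken by a fixed order. Its *record* is the sequence of its surprises so far. The surprise in period $t$ is determined before the outcome of period $t$.

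The test has rounds $j=1,\dots,J$. Round $j$ consists of a *header* followed by $2^j$ *slots*, each of length
$$J-j+1+\lceil\log_2(1/\epsilon)\rceil .$$
Fix a family of maps from strings over $A$ of length at most $n$ to these slots, such that every set of at most $2^j$ strings is mapped injectively by some member. The outcomes in the header select a member of the family. By Fact A.3, a header of length $O(2^j+\ln n)$ suffices to select any member. Each theory is assigned the slot to which this member sends its record as of the start of the round.

The total length of the rounds is $O(2^J+J\ln n)$. For $n$ larger than a constant, we may therefore take $2^J\ge cn$ and ignore any remaining periods. For smaller $n$, the test $\tau\equiv1$ satisfies the bound.

A theory is *refuted* if, in some round, its surprise occurs in every period of its slot. This depends only on the path and the record. The test certifies the panel if some $k$ unrefuted experts have the same final record.

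Under the true theory, each surprise has conditional probability at most $1/2$, and the slot is assigned before it begins. The truth is thus refuted with probability at most $\sum_j\epsilon\,2^{-(J-j+1)}\le\epsilon$. The test is admissible and counterfactual-free.

Now fix an ignorant panel. Given the outcomes so far, the *mass* of a record is the expected number of experts who have it. We construct a path on which, after round $j$, every unrefuted record has mass at most $m2^{-j}$. This is trivial for $j=0$.

At the start of round $j$, call an unrefuted record *heavy* if its mass exceeds $m2^{-j}$. There are fewer than $2^j$ heavy records, so Nature can choose a header that gives them distinct slots. By induction, each has mass at most $2m2^{-j}$. It therefore has at most one extension of any given length with mass above $m2^{-j}$.

In each period of a heavy record's slot, Nature looks for such an extension through the current period. If there is one, she plays its last entry. All other outcomes are arbitrary.

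Consider a record that has mass above $m2^{-j}$ at the end of the round and was not refuted earlier. All its initial segments also have mass above $m2^{-j}$. It therefore extends a heavy record, and Nature played its surprise throughout its slot. It is refuted, which completes the induction.

On the resulting path, let $s(x)$ be the mass of the final record $x$. The probability of certification is at most
$$\sum_{x\text{ unrefuted}}s(x)^k\le m\,(m2^{-J})^{k-1}\le C\,m^k/n^{k-1}.\qquad\blacksquare$$

## 5 A Test with Counterfactuals

The upper bound in Theorem 1 is a consequence of the following.

**Proposition 3** *Let $k\ge2$. There is a constant $C_1$ such that, if $0<\delta\le1$ and $n\ge C_1(m/\delta)^{1/(k-1)}$, some deterministic admissible test has $v(\tau)\le7e^{k/2}\delta$.*

To deduce the bound, take $\delta=C_1^{k-1}m/n^{k-1}$ if this is at most $1$, and use $\tau\equiv1$ otherwise. The rest of this section proves the proposition.

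### 5.1 The idea of the test

Suppose the experts draw uniformly from a pool of $mr$ theories. For $k$ of them to coincide with constant probability, $r$ must be $O(m^{1/(k-1)})$. Each theory in the pool is reported with probability about $1/r$. Nature can therefore use the path to list about $r$ theories, some of which will turn up among the reports. A theory that did not anticipate this coincidence can be rejected.

There are two obstacles. First, the theories in the pool may all predict that the path will list members of the pool. We give theories *names* in such a way that, of any two theories, at least one fails to anticipate the other's name. Second, Nature must write her list in $O(r)$ periods. She does so by selecting the pool members that happen to be cheap to describe. General mixed strategies are handled by repeating the construction at several scales.

### 5.2 Blocks and lists

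Let $J$ be the least integer with $2^J\delta\ge m$. For $0\le j\le J$ put
$$w_j=2^j\delta,\qquad r_j=(2m/w_j)^{1/(k-1)}\ge1,\qquad r=r_0.$$
Then $m\le r^{k-1}$ and $J=O(\ln r)$. For $1\le j\le J$ put
$$\ell_j=32j,\qquad L_j=32\ell_j^2,\qquad \epsilon_j=\frac{\epsilon}{2j^2L_j}.$$

Let $M$ be the least power of two such that
$$33\,r_jm/\epsilon_j\le M/16\qquad\text{for }1\le j\le J. \tag{2}$$
Since $r_j/\epsilon_j=O(j^42^{-j/(k-1)}r)$, we have $M\le Kmr$ for a constant $K\ge1$. The elements of $\mathbb Z_M=\{0,\dots,M-1\}$ are called *symbols*. Define
$$\kappa_j(o)=\ln(2+o/r_j),$$
$$E_j=r_j\big(k-1+\ln(2^{j+1}K)\big)+\ln(1+m),\qquad b_j=32E_j+\ln(2+M).$$

Let $\mathcal D_j$ be the family of sets $D\subseteq\mathbb Z_M$ with
$$\#D\le33r_j\qquad\text{and}\qquad\sum_{o\in D}\kappa_j(o)\le b_j.$$
This family is small, because
$$e^{-2b_j}\,\#\mathcal D_j\le\sum_{D\subseteq\mathbb Z_M}\prod_{o\in D}(2+o/r_j)^{-2}\le\exp\Big(\sum_{o\ge0}(2+o/r_j)^{-2}\Big)\le e^{r_j}. \tag{3}$$

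Put $F=M\sum_jL_j$, and let $H$ be a set of $8^F$ *names*. By Fact A.5 there are maps $h_z:H\to\mathbb Z_M$, indexed by a set $Z$ of at most $(6FM)^3$ *seeds*, with the following property. For uniform $z$, distinct names $y,y'$, and any symbols $u,u'$,
$$\Pr\{h_z(y)=u,\ h_z(y')=u'\}\le2/M^2. \tag{4}$$

For each $1\le j\le J$, reserve $L_j$ *blocks* of periods, said to be of *level* $j$. All blocks are disjoint. A fixed surjection decodes the outcomes in a level-$j$ block as a triple
$$(z,g,D)\in Z\times\mathbb Z_M\times\mathcal D_j.$$
We call $z$ the block's seed and $g+D\subseteq\mathbb Z_M$ its *list*.

By (3), a level-$j$ block needs $O(jr_j+\ln r)$ periods. The total length is
$$O\Big(\sum_{j=1}^Jj^2\,(jr_j+\ln r)\Big)=O(r+\ln^4r)=O(r).$$
The blocks therefore fit within the horizon if $C_1$ is large enough.

### 5.3 Naming theories

Fix a theory $P$, a block of level $j$ and a seed $z$. Say that $P$ *expects* the symbol $u$ at this block and seed if
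$$P\{u\text{ is on the block's list}\mid\text{the block's seed is }z\}>\epsilon_j/m.$$
If the seed has $P$-probability zero, no symbol is expected. Lists have at most $33r_j$ elements, so by (2) at most $M/16$ symbols are expected.

A name $y$ is *familiar* to $P$ if there is a block in which, for more than half of the seeds $z$, the theory $P$ expects $h_z(y)$ at $z$.

**Lemma 4** *At most $F$ names are familiar to any theory.*

The argument is the collision count behind the leftover hash lemma of Impagliazzo, Levin and Luby (1989).

**Proof:** Suppose $f$ names are familiar through a given block. Let $f_z$ count those whose symbol is expected at $z$, so that $\mathbb Ef_z\ge f/2$ for uniform $z$. By Cauchy–Schwarz, at least $16f_z^2/M$ ordered pairs of these names, including diagonal pairs, have equal symbols. By (4), the expected number of such pairs is at most $f+2f^2/M$. Hence $4f^2/M\le f+2f^2/M$, or $f\le M/2$. Now sum over blocks. ■

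By Fact A.4, there is a tournament on $H$ in which, for every set of at most $F$ names, some name beats all its members. Define the *name of $P$* to be the first name, in a fixed order, that beats every name familiar to $P$. This is a Borel function of $P$, and it has the following property:

$$\text{a name that equals or beats the name of }P\text{ is not familiar to }P. \tag{5}$$

We can now define the test. A name is *reported* if it is the name of some expert's theory. A theory $P$ is *refuted* if some block, with seed $z$, lists a symbol $h_z(y)$ such that $y$ is reported and $P$ does not expect $h_z(y)$ at that block and seed. The test certifies the panel if some unrefuted theory is reported by at least $k$ experts.

For a fixed name and a level-$j$ block, a refutation of $P$ has $P$-probability at most $\epsilon_j/m$, as one sees by conditioning on the seed. At most $m$ names are reported, and $\sum_jL_j\epsilon_j\le\epsilon$. The test is therefore admissible.

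### 5.4 Nature's strategy

Fix an ignorant panel. Let $s(y)$ be the expected number of experts whose theory has name $y$, and put
$$\rho(y)=\min\{1,s(y)\},\qquad\omega(y)=s(y)\rho(y)^{k-1}.$$
Write $\omega(X)=\sum_{y\in X}\omega(y)$. We construct sets $H=X_J\supseteq\dots\supseteq X_0$ with $\omega(X_j)\le w_j$. This holds for $j=J$, since $\omega(H)\le m$.

Given $X_j$ with $j\ge1$, define, for $y\in X_j$,
$$\psi_j(y)=\frac1M\Big\lfloor M\min\Big\{1,\frac{s(y)\rho(y)^{k-2}}{w_j}\Big\}\Big\rfloor,$$
where $\rho^0=1$. Let $X_j'=\{y\in X_j:\psi_j(y)<1/\ell_j\}$. For $x\in X'_j$, let $B_j(x)$ be the set of names in $X_j'$ that equal or beat $x$. Finally, let
$$X_{j-1}=\{x\in X_j':\omega(B_j(x))<w_j/4\}.$$
Of any two distinct names, one beats the other. Hence
$$\tfrac12\,\omega(X_{j-1})^2\le\sum_{x\in X_{j-1}}\omega(x)\,\omega(B_j(x))\le\omega(X_{j-1})\,w_j/4,$$
which gives $\omega(X_{j-1})\le w_{j-1}$.

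Nature fills the blocks at random, independently of one another and of the reports. In a level-$j$ block she draws $z$ and $g$ uniformly and independently. The *offset* of a name is $o(y)=h_z(y)-g\in\mathbb Z_M$. A name $y\in X_j$ is *flagged* if $o(y)<\psi_j(y)M$. Let $D$ be the set of offsets of flagged names. She plays outcomes encoding $(z,g,D)$ if $D\in\mathcal D_j$, and $(z,g,\emptyset)$ otherwise.

**Lemma 5** *Fix the reports and a theory $P$. Let $W$ be the sum of $\psi_j(y)$ over the reported names $y\in X_j$ that are not familiar to $P$. The probability that no level-$j$ block refutes $P$ is at most $\exp(-\ell_j^2\min\{1,W\})$.*

**Proof:** Write $\psi=\psi_j$. We first show that
$$\sum_{y\in X_j}\psi(y)\le r_j,\qquad\sum_{y\in X_j}\psi(y)\,\kappa_j(\psi(y)M)\le E_j. \tag{6}$$
Hölder's inequality gives
$$\sum_{y\in X_j}s(y)\rho(y)^{k-2}\le m^{1/(k-1)}\,w_j^{(k-2)/(k-1)},$$
which proves the first bound.

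For the second, $M/r_j\le2^jKm$ implies
$$\kappa_j(\psi(y)M)\le\ln(2^{j+1}K)+\ln(1+m\psi(y)).$$
It remains to bound $\sum_y\psi(y)\ln(1+m\psi(y))$.

- If $s(y)>1$, then $\psi(y)\le\omega(y)/w_j$. These names contribute at most $\ln(1+m)$.
- If $s(y)\le1$, then $m\psi(y)\le(s(y)r_j)^{k-1}$, so $\ln(1+m\psi(y))\le(k-1)s(y)r_j$. Since $\psi(y)s(y)\le\omega(y)/w_j$, these names contribute at most $(k-1)r_j$.

This proves (6).

Now fix a level-$j$ block and a name $y$ counted in $W$, with $\psi(y)>0$. Its offset is uniform and independent of $z$, so it is flagged with probability $\psi(y)$. Condition on this event. The seed is still uniform, so $P$ expects $h_z(y)$ with probability at most $1/2$.

By (4), any other name $y'\in X_j$ is flagged with conditional probability at most $2\psi(y')$. By (6) and Markov's inequality, each of the following has conditional probability at most $1/16$:

- more than $32r_j$ other names are flagged;
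- the sum of $\kappa_j(o(y'))$ over the other flagged names exceeds $32E_j$.

If neither occurs, then $D\in\mathcal D_j$.

Let $G_y$ be the event that $y$ is flagged, its symbol is unexpected, and $D\in\mathcal D_j$. This event refutes $P$. We have
$$\tfrac38\psi(y)\le\Pr(G_y)\le\psi(y),\qquad\Pr(G_y\cap G_{y'})\le2\psi(y)\psi(y')\quad(y\ne y').$$
If $W>0$, Cauchy–Schwarz applied to the number of these events that occur gives
$$\Pr\Big(\bigcup_yG_y\Big)\ge\frac{(3W/8)^2}{W+2W^2}\ge\frac{\min\{1,W\}}{32}.$$
The lemma follows because there are $32\ell_j^2$ independent blocks of level $j$. ■

### 5.5 The probability of certification

**Proof of Proposition 3:** Define a *witness* for a name $x$ as follows. If $s(x)\le1$, it is a group of $k$ experts whose theories all have name $x$. If $s(x)>1$, it is a single expert whose theory has name $x$. In either case the expected number of witnesses for $x$ is at most $\omega(x)$. If the panel is certified, then the first member of some witness has an unrefuted theory.

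Let $x\in X_j\setminus X_{j-1}$. Fix a group of the appropriate size, and condition on reports of its members that make it a witness for $x$. Let $P$ be its first member's theory. We claim that $P$ is unrefuted with conditional probability at most $2e^{k/2-j}$.

*Case 1: $\psi_j(x)\ge1/\ell_j$.* By (5), the name $x$ itself is counted in $W$. Lemma 5 gives the bound $e^{-\ell_j}$.

*Case 2: $x\in X_j'$.* Then $\omega(B_j(x))\ge w_j/4$. For $y\in X_j'$ we have $\psi_j(y)\rho(y)\ge\omega(y)/w_j-s(y)/M$, so
$$\sum_{y\in B_j(x)}\psi_j(y)\rho(y)\ge\frac14-\frac mM\ge\frac18. \tag{7}$$
Let $W'$ be the sum of $\psi_j(y)$ over the names in $B_j(x)$ reported by experts outside the witness. By (5), $W\ge W'$. By Lemma 5, the probability we seek is at most $e^{-\ell_j}+\mathbb Ee^{-\ell_jW'}$.

Let $s'(y)$ be the expected number of outside experts with name $y$. Then $s'\le s$ and $\sum_y(s(y)-s'(y))\le k$. Mark each $y\in B_j(x)$ independently with probability
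$$\theta_y=1-e^{-\ell_j\psi_j(y)}\ge\ell_j\psi_j(y)/2.$$
Then $\mathbb Ee^{-\ell_jW'}$ is the probability that no outside expert has a marked name. Given the marks, independence of the experts bounds this probability by $\exp(-\sum_{y\text{ marked}}s'(y))$. Using $1-e^{-s'}\ge\frac12\min\{1,s'\}$ and (7), we obtain
$$\mathbb Ee^{-\ell_jW'}\le\prod_{y\in B_j(x)}\Big(1-\theta_y\big(1-e^{-s'(y)}\big)\Big)\le\exp\Big(\frac k2-\frac12\sum_{y\in B_j(x)}\theta_y\rho(y)\Big)\le e^{k/2-\ell_j/32}.$$
Since $\ell_j=32j$, this proves the claim.

Summing over witnesses, the probability of certification is at most
$$\omega(X_0)+\sum_{j=1}^Jw_j\cdot2e^{k/2-j}\le\delta+2e^{k/2}\delta\sum_{j\ge1}(2/e)^j\le7e^{k/2}\delta.$$
Nature's random path is independent of the reports, so some fixed path satisfies the same bound. ■

## 6 The Reach of Ignorant Panels

We now prove the lower bounds. We first pretend that $k$ randomly chosen experts share a random draw, and find a strategy that passes on every path. We then compare this planted agreement with the agreements that arise by chance.

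### 6.1 Rounding and planting

**Lemma 6** *For each $\gamma\in(0,1)$ there are theories $R(\mu,u)$, indexed by $\mu\in\Delta(A^n)$ and $u\in[0,1)$ and piecewise constant in $u$, such that:*

*(a) $R(\mu,u)$ is within $\gamma$ of $\mu$ in total variation;*

*(b) if $\mu_l\to\mu$, then for almost every $u$, $R(\mu_l,u)=R(\mu,u)$ for all large $l$;*

*(c) for each $\mu$ and path $a$, as $u$ varies, $R(\mu,u)$ produces at most $dn$ different forecast sequences along $a$.*

**Proof:** Mix $\mu$ with the uniform distribution, giving the latter weight $\gamma/2$. The resulting forecasts are continuous in $\mu$ and bounded away from zero. Order $A$, and replace each cumulative forecast probability $p$ by $\lfloor Tp+u\rfloor/T$, using the same $u$ at every history. For a large enough integer $T$, independent of $\mu$, this defines a theory with full support that satisfies (a).

Property (b) holds whenever none of the finitely many numbers $Tp+u$ is an integer. Along a path there are $(d-1)n$ nontrivial cumulative probabilities. Each rounded value jumps at most once as $u$ increases, which gives (c). ■

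For a vector $X=(X_1,\dots,X_m)$ and a set $S$ of $k$ indices, let $X^S$ be obtained by replacing each $X_i$, $i\in S$, with $X_{\min S}$. Below, $S$ is uniformly random and independent of everything else.

**Lemma 7** *Let $X_1,\dots,X_m$ be i.i.d. with at most $N$ possible values. Let $f$ take values in $[0,1]$, and suppose $\mathbb Ef(X^S)\ge\beta+\gamma$ with $\beta,\gamma>0$. Then*
$$\mathbb Ef(X)\ge\max\Big\{\beta-\sigma,\ \frac{\beta^2}{1+\sigma^2}\Big\},\qquad\text{where }\ \sigma^2=\sum_{j=1}^k\Big(\frac{k^2}m\Big)^j\Big(\frac N\gamma\Big)^{j-1}.$$

**Proof:** Let $p$ be the law of $X_1$, and let $B=\{x:p(x)\ge\gamma/N\}$. Then $p(B)\ge1-\gamma$. For each set $I$ of $k$ indices put
$$Y_I=\sum_{x\in B}p(x)^{1-k}\,\mathbf 1\{X_i=x\text{ for all }i\in I\},$$
and let $Y$ be the average of the $Y_I$. Then $\mathbb EY\le1$ and
$$\mathbb E[Yf(X)]=\mathbb E\big[f(X^S)\,\mathbf 1\{X_{\min S}\in B\}\big]\ge\beta.$$

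If $I$ and $I'$ are disjoint, $Y_I$ and $Y_{I'}$ are independent. If they share $j\ge1$ indices, then
$$\mathbb E[Y_IY_{I'}]=\sum_{x\in B}p(x)^{2-j}\le(N/\gamma)^{j-1}.$$
The fraction of pairs sharing $j$ indices is at most $\binom kj(k/m)^j\le(k^2/m)^j$. Thus $\operatorname{Var}Y\le\sigma^2$. The two bounds follow from
$$\beta\le\mathbb Ef(X)+\mathbb E|Y-\mathbb EY|\qquad\text{and}\qquad\beta^2\le\mathbb EY^2\cdot\mathbb Ef(X).\qquad\blacksquare$$

In the next two proofs, $\tau$ is an admissible test and $0<\gamma\le(1-\epsilon)/4$.

### 6.2 Manipulating tests without counterfactuals

**Proof of the lower bound and limit in Theorem 2:** Let $u_1,\dots,u_m$ be independent and uniform on $[0,1)$, and put
$$g_a(\mu)=\mathbb E\,\tau\big(a,R(\mu,u_1^S),\dots,R(\mu,u_m^S)\big).$$
This is continuous in $\mu$, by Lemma 6(b) and bounded convergence.

Every profile in this expectation contains $k$ copies of a theory within $\gamma$ of $\mu$. Hence (1) gives $\sum_a\mu(a)g_a(\mu)\ge1-\epsilon-\gamma$ for all $\mu$. By Fact A.1, some $\mu$ satisfies $g_a(\mu)\ge1-\epsilon-\gamma$ for every $a$.

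Let expert $i$ report $R(\mu,u_i)$. Fix a path $a$, and let $X_i$ be his sequence of forecasts along it. Since $\tau$ is counterfactual-free, its value is a function $f(X)$, and $\mathbb Ef(X^S)=g_a(\mu)$. Lemma 7 applies with $N=dn$ and $\beta=1-\epsilon-2\gamma$. Bounding the geometric sum by its extreme terms gives
$$\sigma^2\le C_\gamma\Big(\frac1m+\frac{n^{k-1}}{m^k}\Big).$$

With $\gamma=(1-\epsilon)/4$, the bound $\beta^2/(1+\sigma^2)$ is at least $c\min\{1,m^k/n^{k-1}\}$. If $m^k/n^{k-1}\to\infty$, then $\sigma\to0$ for each fixed $\gamma$. The bound $\beta-\sigma$, with $\gamma$ arbitrarily small, gives the limit. ■

### 6.3 Manipulating arbitrary tests

The experts must now agree off the path as well. They do so by drawing from a common pool of $O(mn)$ theories.

**Proof of the lower bound and limit in Theorem 1:** Let $r$ be the least integer above $n\ln d/(2\gamma^2)$, and put $N=mr$. Let $X_1,\dots,X_m$ be independent and uniform on $\{1,\dots,N\}$. For $u\in[0,1)^N$ define
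$$G_a(\mu,u)=\mathbb E_{X,S}\ \tau\big(a,R(\mu,u_{X_1^S}),\dots,R(\mu,u_{X_m^S})\big).$$
Let $g_a(\mu)$ be its mean over uniform $u$. As in Section 6.2, Fact A.1 gives a $\mu$ with $g_a(\mu)\ge1-\epsilon-\gamma$ for every $a$.

We claim that $G_a(\mu,\cdot)$ is a U-statistic of degree $m$. Relabel the values of $X^S$ as $1,2,\dots$ in order of first appearance, obtaining $(I_1,\dots,I_m)$. The law of $X^S$ is invariant under permutations of $\{1,\dots,N\}$. It is therefore the law of $(\pi(I_1),\dots,\pi(I_m))$, where $\pi$ is an independent uniform injection of $\{1,\dots,m\}$ into $\{1,\dots,N\}$. Consequently
$$G_a(\mu,u)=\mathbb E_\pi\,h(u_{\pi(1)},\dots,u_{\pi(m)}),$$
where
$$h(t_1,\dots,t_m)=\mathbb E_I\ \tau\big(a,R(\mu,t_{I_1}),\dots,R(\mu,t_{I_m})\big)\in[0,1].$$

By Fact A.2, the probability that $G_a(\mu,u)\le g_a(\mu)-\gamma$ is at most $e^{-2r\gamma^2}<d^{-n}$. Some fixed $u$ therefore satisfies $G_a(\mu,u)\ge1-\epsilon-2\gamma$ for all paths $a$.

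Let expert $i$ report $R(\mu,u_{X_i})$. Because $u$ is fixed, the reports are independent. On each path, Lemma 7 applies with $\beta=1-\epsilon-3\gamma$ and
$$\sigma^2=\frac1m\sum_{j=1}^kk^{2j}(r/\gamma)^{j-1}\le C_\gamma\,\frac{n^{k-1}}m.$$
The lower bound and the limit follow as in Section 6.2. ■

## 7 Discussion

### 7.1 Why a quorum can be tested

Al-Najjar and Weinstein trace the single-expert impossibility to the fact that Nature's lotteries over distributions reduce to single distributions. That remains true here, since no member of an ignorant panel observes Nature's choice.

What changes is the other side of the game. Independent mixed strategies do not form a convex set of distributions over profiles. With a common random draw, all $m$ experts could report the same theory, and Sandroni's theorem would apply for every $k$. Theorems 1 and 2 measure how far a large panel can substitute for that draw.

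### 7.2 Exact and sealed reports

Our positive results rely on informed experts agreeing exactly. Theorem 2 also relies on sealed reports. Al-Najjar and Weinstein let experts observe each other's past forecasts, and such forecasts can carry a common draw.

**Proposition 8** *(a) Let $\eta>0$. If (1) is required whenever $k$ reports are within $\eta$ of $P$ in total variation, then $v(\tau)\ge1-\epsilon$.*

*(b) Let $k<m$, and let $\tau$ be admissible and counterfactual-free. If experts may condition on each other's past forecasts, then for every $\gamma\in(0,1)$ they can be certified with probability at least $1-d\epsilon-\gamma$ on every path.*

Part (a) is a version of the known observation that arbitrarily small randomizations suffice for manipulation (Kakade and Foster (2008), Vovk (2007)).

**Proof:** For (a), use Lemma 6 with $\gamma\le\eta$, and let expert $i$ report $R(\mu,u_i)$, with the $u_i$ independent and uniform. The probability $g_a(\mu)$ of certification is continuous in $\mu$, and $\sum_a\mu(a)g_a(\mu)\ge1-\epsilon$. Apply Fact A.1.

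For (b), expert $m$ draws $u$, encodes it in his first forecast, and forecasts uniformly afterwards. The others forecast uniformly in period 1. After a first outcome $b$, they all follow $R(\mu_b,u)$, where $\mu_b\in\Delta(A^{n-1})$.

For fixed $u$, these are the forecasts of a sealed profile in which $m-1\ge k$ experts share a theory. That theory gives $b$ probability $1/d$, so its conditional probability of rejection given $b$ is at most $d\epsilon$. On paths starting with $b$, the verdict does not depend on $\mu_{b'}$ for $b'\ne b$. Lemma 6(a,b) and Fact A.1, applied separately for each $b$, give the result. ■

## 8 Concluding Remarks: *One Witness vs. Two*

In a finite horizon, the claim that some member of a panel knows the truth cannot be protected against ignorant manipulation. With exact, sealed and independently drawn reports, the claim that two members know it can be. The price is a horizon that grows with the size of the panel, because a larger panel has more chances to agree by accident.

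The results also give a finite-horizon reason to collect complete theories instead of running forecasts. For every fixed quorum of two or more, doing so divides the required horizon by a factor of order $m$. We have not determined the best constants, or the rates when $k$ grows with $m$.

## A Appendix

This appendix states the standard tools used above.

**Fact A.1** (after Levin (1976)) *Let $\Omega$ be finite and $g:\Delta(\Omega)\to\mathbb R^\Omega$ continuous. If $\sum_a\mu(a)g_a(\mu)\ge\beta$ for all $\mu$, then some $\mu$ has $g_a(\mu)\ge\beta$ for all $a$.*

**Proof:** The sets $\{\mu:g_a(\mu)\ge\beta\}$ are closed, and each $\mu$ belongs to one indexed by a point of its support. The Knaster–Kuratowski–Mazurkiewicz lemma gives a common point. ■

**Fact A.2** (Hoeffding (1963, Section 5)) *Let $u_1,\dots,u_N$ be i.i.d., let $m\le N$, and let $h$ be a measurable function of $m$ variables with values in $[0,1]$. Let $G$ be the average of $h(u_{i_1},\dots,u_{i_m})$ over all ordered tuples of distinct indices. Then, for $\gamma>0$,*
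$$\Pr\{G\le\mathbb EG-\gamma\}\le\exp(-2\lfloor N/m\rfloor\gamma^2).$$

**Fact A.3** (see Fredman and Komlós (1984)) *On a set of $U$ elements there is a family of at most $1+e^BB\ln U$ maps into $\{1,\dots,B\}$ such that every subset of size at most $B$ is mapped injectively by some member.*

**Proof:** A random map is injective on a given such subset with probability at least $B!/B^B\ge e^{-B}$. There are at most $U^B$ nonempty such subsets. Draw $\lfloor e^BB\ln U\rfloor+1$ independent maps and take a union bound. ■

**Fact A.4** (Erdős (1963)) *For $F\ge1$ there is a tournament on $8^F$ vertices in which, for every set of at most $F$ vertices, some vertex outside the set beats all its members.*

**Proof:** Orient each pair by a fair coin. The probability that some set of $F$ vertices has no such vertex is at most $8^{F^2}(1-2^{-F})^{8^F-F}<1$. ■

**Fact A.5** (after Carter and Wegman (1979)) *If $\#H=8^F$ and $M$ is a power of two, there is a family of at most $(6FM)^3$ maps $h_z:H\to\mathbb Z_M$ satisfying (4).*

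**Proof:** Take a field $\mathbb F$ whose size is a power of two in $[3FM,6FM)$, and a map $\pi:\mathbb F\to\mathbb Z_M$ with fibers of equal size. Identify $H$ with the polynomials of degree less than $3F$ with coefficients in $\{0,1\}$. For $z=(\zeta,\alpha,\beta)\in\mathbb F^3$, put $h_z(y)=\pi(\alpha\,y(\zeta)+\beta)$.

Let $y\ne y'$, and condition on $\zeta$. If $y(\zeta)\ne y'(\zeta)$, the two symbols are independent and uniform. The event $y(\zeta)=y'(\zeta)$ has probability at most $1/M$, and on it the common symbol is uniform. Each case contributes at most $1/M^2$ to (4). ■

## References

Al-Najjar, N. I., and J. Weinstein (2008): "Comparative Testing of Experts," *Econometrica*, 76(3), 541–559.

Althöfer, I. (1994): "On Sparse Approximations to Randomized Strategies and Convex Combinations," *Linear Algebra and its Applications*, 199, 339–355.

Anbalagan, Y., H. Huang, S. Lovett, S. Norin, A. Vetta, and H. Wu (2015): "Large Supports Are Required for Well-Supported Nash Equilibria," arXiv:1504.03602.

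Carter, J. L., and M. N. Wegman (1979): "Universal Classes of Hash Functions," *Journal of Computer and System Sciences*, 18(2), 143–154.

Dekel, E., and Y. Feinberg (2006): "Non-Bayesian Testing of a Stochastic Prediction," *Review of Economic Studies*, 73, 893–906.

Erdős, P. (1963): "On a Problem in Graph Theory," *Mathematical Gazette*, 47, 220–223.

Feinberg, Y., and C. Stewart (2008): "Testing Multiple Forecasters," *Econometrica*, 76(3), 561–582.

Foster, D., and R. Vohra (1998): "Asymptotic Calibration," *Biometrika*, 85(2), 379–390.

Fredman, M. L., and J. Komlós (1984): "On the Size of Separating Systems and Families of Perfect Hash Functions," *SIAM Journal on Algebraic and Discrete Methods*, 5(1), 61–68.

Hoeffding, W. (1963): "Probability Inequalities for Sums of Bounded Random Variables," *Journal of the American Statistical Association*, 58, 13–30.

Impagliazzo, R., L. A. Levin, and M. Luby (1989): "Pseudo-random Generation from One-way Functions," *Proceedings of the 21st ACM Symposium on Theory of Computing*, 12–24.

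Kakade, S. M., and D. P. Foster (2008): "Deterministic Calibration and Nash Equilibrium," *Journal of Computer and System Sciences*, 74(1), 115–130.

Levin, L. A. (1976): "Uniform Tests of Randomness," *Soviet Mathematics Doklady*, 17, 337–340.

Lipton, R. J., and N. E. Young (1994): "Simple Strategies for Large Zero-Sum Games with Applications to Complexity Theory," *Proceedings of the 26th ACM Symposium on Theory of Computing*, 734–740.

Oakes, D. (1985): "Self-Calibrating Priors Do Not Exist," *Journal of the American Statistical Association*, 80, 339.

Olszewski, W., and A. Sandroni (2009a): "Manipulability of Comparative Tests," *Proceedings of the National Academy of Sciences*, 106(13), 5029–5034.

——— (2009b): "A Nonmanipulable Test," *Annals of Statistics*, 37(2), 1013–1039.

Sandroni, A. (2003): "The Reproducible Properties of Correct Forecasts," *International Journal of Game Theory*, 32(1), 151–159.

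Vovk, V. (2007): "Continuous and Randomized Defensive Forecasting: Unified View," arXiv:0708.2353.
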